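# The Price of State-Only Misspecification for Reinforcement Learning in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for model-free reinforcement learning in metric spaces assume a Lipschitz optimal action-value function. When this holds only up to an error, they acquire a term linear in the number of episodes $K$. We ask what happens when the error depends on the state alone, so that it has no bearing on which action is best. Equivalently, only the optimal advantage function is Lipschitz. We give an algorithm, DuelZoom, whose regret on a product metric space of dimension $d$ with horizon $H$ is $\tilde O(e^{O(H)}K^{\frac{d+1}{d+2}})$, however large the error is. It also adapts to the size of the near-optimal region. We then prove that a factor $e^{\Omega(H)}$ is necessary, already on the seven-dimensional cube. In high dimension the obstruction is much stronger: once $H$ is logarithmic in $K$, every algorithm suffers regret $\Omega(K^{\frac{D+1}{D+2}})$ with $D=2^{\Omega(d)}$.

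## 1 Introduction

An agent in a continuous environment may never see the same state twice, so it must transfer what it learns to nearby states and actions. The usual justification for this transfer is that the optimal action-value function $Q^\star$ is Lipschitz. In covering dimension $d$, optimistic Q-learning then has regret $\tilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ (Song and Sun, 2019).

Touati et al. (2020) obtain this rate with an adaptive algorithm, ZoomRL, and also treat misspecification. If $Q^\star_h$ is within $\epsilon$ of a Lipschitz function, their Theorem 5.4 adds $O(HK\epsilon)$ to the regret. This charges all errors of a given size equally. Yet an error of the form $\Phi_h(s)$ changes no comparison between actions. Such errors arise whenever the value includes an irregular payment that the agent can no longer influence. They also arise from potential-based reward shaping (Ng et al., 1999), which can destroy the continuity of $Q^\star$ without changing the regret of any policy.

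In this work we ask: *what does misspecification cost when it depends on the state alone?*

The answer has two parts. First, the linear term can be removed. We propose DuelZoom, which compares actions by randomized experiments and never estimates a value function. It keeps the exponent $\frac{d+1}{d+2}$ for arbitrary $\Phi_h$, at the cost of a factor $e^{O(H)}$.

Second, this cost is unavoidable. On $[0,1]^m\times[0,1]$ with $m\ge6$, the best prefactor compatible with the exponent $\frac{d+1}{d+2}$ is $e^{\Theta(H)}$. At horizons of order $\log K$, the regret is at least that of a Lipschitz problem whose dimension is exponential in $d$.

## 2 Related Work

**Exploration in metric spaces.** Song and Sun (2019), Sinclair et al. (2019) and Touati et al. (2020) assume that $Q^\star$ is Lipschitz. Cao and Krishnamurthy (2020) replace the packing number of the space by that of the near-optimal pairs, as in bandits (Kleinberg et al., 2008; Slivkins, 2014). Dong et al. (2019) obtain an $HK\epsilon$ term for approximate state aggregation. All these methods bootstrap from the value at the next state and need that value to be regular. More recent results, such as Maran et al. (2024b) and Hu and Simchi-Levi (2026), place regularity on the Bellman operator or the transitions. Maran et al. (2024a) prove a lower bound exponential in $H$ for Lipschitz dynamics, where the Lipschitz constant of $Q^\star$ can itself be exponential. Our hard instances have a 1-Lipschitz advantage at every step.

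**Learning advantages.** Modelling only the contrasts between actions goes back to Murphy (2003) and Robins (2004). In linear contextual bandits, Greenewald et al. (2017) and Krishnamurthy et al. (2018) cancel an arbitrary baseline by randomizing the action. We use the same device, together with elimination on adaptive bins (Perchet and Rigollet, 2013) and Monte Carlo returns (Wagenmaker et al., 2022). We know of no earlier regret bound for a multi-step problem in which only the optimal advantage is Lipschitz.

**Lower bounds.** Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds for linear $Q^\star$ in high dimension. We borrow their plan of hiding the reward behind rare correct guesses while the remaining signal decays geometrically. Our dimension is fixed, and the decay has a different source. One of our constructions merges claims about a polynomial along a curve, an idea from interactive proofs (Lund et al., 1992; Goldwasser et al., 2008).

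## 3 Problem Statement

### 3.1 Episodic Reinforcement Learning and Regret

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, unknown transition kernels $\mathbb P_h$ and unknown rewards $r_h(s,a)\in[0,1]$. We assume the usual measurability conditions and that optimal actions exist. Thus $Q^\star_h=r_h+\mathbb P_hV^\star_{h+1}$ and $V^\star_h(s)=\max_aQ^\star_h(s,a)$, with $V^\star_{H+1}=0$. Write
$$\mathrm{gap}_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)\in[0,H].$$
In episode $k$ the agent follows a possibly randomized policy $\pi_k$ from an arbitrary state $s^k_1$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^\star_1-V^{\pi_k}_1\big)(s^k_1).$$
Since $r_j+\mathrm{gap}_j=V^\star_j-\mathbb P_jV^\star_{j+1}$, telescoping gives, under any policy,
$$\mathbb E\Big[r_h+\sum_{j>h}(r_j+\mathrm{gap}_j)\,\Big|\,\text{history up to }(s_h,a_h)\Big]=Q^\star_h(s_h,a_h).\tag{1}$$
Here all terms are evaluated along the trajectory. In particular, the regret of an episode is the expected sum of its gaps.

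### 3.2 Metric space

The spaces $\mathcal S$ and $\mathcal A$ are compact metric spaces of diameter at most 1. The distance between two state-action pairs is the larger of the two coordinate distances. An *$r$-packing* is a set whose pairwise distances exceed $r$, and $M(r)$ is the largest size of an $r$-packing of $\mathcal S\times\mathcal A$.

**Assumption 3.1 (Lipschitz $Q^\star$ up to a function of the state).** For a known $L\ge1$ and every $h$,
$$Q^\star_h(s,a)=f_h(s,a)+\Phi_h(s),$$
where $f_h$ is $L$-Lipschitz and $\Phi_h$ is arbitrary. Both are unknown.

This assumption makes $\mathrm{gap}_h$ a $2L$-Lipschitz function. Conversely, it holds whenever $\mathrm{gap}_h$ is $L$-Lipschitz, with $\Phi_h=V^\star_h$.

## 4 The DuelZoom algorithm

For each step $h$, DuelZoom keeps a collection $\mathcal B_h$ of closed balls in $\mathcal S$. A ball $B$ has a center $s_B$, a radius $\mathrm{rad}(B)$, a finite ordered set $\mathcal C(B)$ of candidate actions, and a fixed reference action $a_B\in\mathcal C(B)$. It is *settled* once all its candidates have received a score.

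A candidate is scored by a *duel*. Over a block of visits to $B$, a fair coin decides between the candidate and the reference, and their returns are compared. The coin cancels $\Phi_h$. The comparison is still biased by mistakes made later in the episode. Those mistakes are bounded by the radii of the balls used later, which the agent observes, so the duel is repeated whenever these radii were too large.

Fix $p\in(0,1)$, and put $\imath=\log(4HK/p)$ and $n(r)=\lceil8H^4\imath/r^2\rceil$.

**Algorithm 1 (DuelZoom).** Each $\mathcal B_h$ starts with a root ball of radius 1 and a single arbitrary candidate. New balls have no scores and an empty buffer. In episode $k$:

1. For $h=1,\dots,H$:
   - *Select.* Let $B$ be the oldest among the smallest balls of $\mathcal B_h$ containing $s^k_h$, and let $r=\mathrm{rad}(B)$. If $B$ is not settled, set $B^k_h=B$.
   - *Zoom.* Otherwise let $W$ be the set of candidates of $B$ whose score is within $14Lr$ of the best. Add a child ball $B^k_h$ with center $s^k_h$ and radius $r/2$. Its candidates form a maximal $r/2$-packing of the set of actions within distance $r$ of $W$.
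   - *Duel.* Draw a fair sign $\sigma^k_h$. If it is $+1$, play the first unscored candidate of $B^k_h$. Otherwise play the reference of $B^k_h$.
2. Let $G^k$ be the total reward and $\mathrm{tail}^k_h=\sum_{j>h}\mathrm{rad}(B^k_j)$. For each $h$, with $r=\mathrm{rad}(B^k_h)$:
   - Add episode $k$ to the buffer of $B^k_h$.
   - If the buffer now holds $n(r)$ episodes, they form a completed *block*. The block is *accepted* if the average of $\mathrm{tail}_h$ over it is at most $r/112$. In that case the tested candidate receives the average of $2\sigma_hG$ as its score. Otherwise the block is *rejected*. In both cases, empty the buffer.

**Comparison with Touati et al. (2020).** Both algorithms create at most one ball per step, centered at the current point. ZoomRL propagates optimistic values backward, whereas the only information that DuelZoom passes between steps, besides the return, is a sum of radii. ZoomRL allows any joint metric. DuelZoom needs a product metric and the ability to pack subsets of $\mathcal A$.

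## 5 Main results

We begin with a bound that depends only on the dimension.

**Theorem 5.1 (Worst case guarantee).** Suppose Assumption 3.1 holds and $M(r)=O(r^{-d})$. With probability at least $1-p$, the regret of DuelZoom is $O\big(115^HL\,\imath\,K^{\frac{d+1}{d+2}}\big)$.

The exponent of $K$ is optimal, since the class contains Lipschitz contextual bandits (Slivkins, 2014), with the reward noise supplied by one random transition.

For a finer bound, let $M^\star(r)$ be the largest size, over $h$, of an $r$-packing of $\{(s,a):\mathrm{gap}_h(s,a)\le57Lr\}$. Put
$$\Lambda(K)=\inf_{r_0\in(0,1]}\Big\{Kr_0+\sum_{r=2^{-i}\in[r_0,1]}\frac{M^\star(r)}r\Big\}.$$

**Theorem 5.2 (Refined regret bound).** Under Assumption 3.1, with probability at least $1-p$, the regret of DuelZoom is $O\big(115^HL\,\imath\,\Lambda(K)\big)$.

Taking $r_0=K^{-1/(d+2)}$ gives Theorem 5.1. The dependence on $K$ has the form obtained by Cao and Krishnamurthy (2020) for Lipschitz $Q^\star$. Here both the hypothesis and the bound involve only the gap function.

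### 5.1 Result For Action-Dependent Errors

**Theorem 5.3 (Regret bound in the misspecified case).** Suppose $Q^\star_h=f_h+\Phi_h+\Delta_h$, with $f_h,\Phi_h$ as in Assumption 3.1 and $|\Delta_h(s,a)|\le\epsilon$. With probability at least $1-p$, the regret of DuelZoom is
$$O\big(115^H\,(L\,\imath\,\Lambda(K)+K\epsilon)\big).$$

The algorithm does not use $\epsilon$. Only the action-dependent part of the error contributes a linear term.

### 5.2 Lower Bounds

Let $\mathcal S=[0,1]^m$ and $\mathcal A=[0,1]$ with the sup metric, so that $d=m+1$.

**Theorem 5.4 (Long horizons raise the dimension).** Let $m\ge6$, and let either

- (a) $D=6m/5$, or
- (b) $D=2^{t+1}$ for an integer $t\ge1$ with $14t+4\le m$.

There are $c,C>0$, depending only on $m$, with the following property. For all $K\ge C$, all $H\ge C\log K$ and every algorithm, there is an MDP on which
$$\mathbb E[\mathrm{Regret}(K)]\ge c\,K^{\frac{D+1}{D+2}}.$$
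This MDP has a fixed initial state and satisfies Assumption 3.1 with $L=1$ and $\|\Phi_h\|_\infty\le K^{-1/(D+2)}$.

**Corollary 5.5 (The horizon cost is $e^{\Theta(H)}$).** Let $m\ge6$. Suppose an algorithm has expected regret at most $\psi(H)K^{\frac{d+1}{d+2}}\,\mathrm{polylog}(K)$, for all $H$ and $K$, under Assumption 3.1 with $L=1$. Then $\psi(H)\ge e^{c'H}$ for all large $H$, where $c'>0$ depends only on $m$.

*Proof.* Apply part (a) with $K=\lfloor e^{H/C}\rfloor$, and note that $6m/5>m+1$. ∎

**Comparison with the Lipschitz setting.** At $H=\Theta(\log K)$, a Lipschitz $Q^\star$ permits regret $\tilde O(K^{1-1/(d+2)})$. By part (b), a state-only error raises this to $K^{1-2^{-\Omega(d)}}$. With $\epsilon=K^{-1/(D+2)}$ the lower bound reads $cK\epsilon$. At these horizons, the linear term of Touati et al. (2020) is therefore needed even for state-only errors, and even after $\epsilon^{-2^{\Omega(d)}}$ episodes.

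## 6 Proof Outline

We prove Theorem 5.3, of which Theorem 5.2 is the case $\epsilon=0$. Every proof omitted here appears in the appendix. For a ball of radius $r$, let $\mathrm{nbh}(B)$ be the set of pairs $(s,a)$ with $s$ within $2r$ of $s_B$ and $a$ within $2r$ of $\mathcal C(B)$.

**Lemma 6.1 (Geometry of the balls).**

- (a) For each $h$ and $r$, the pairs $(s_B,a)$ with $B\in\mathcal B_h$, $\mathrm{rad}(B)=r$ and $a\in\mathcal C(B)$ are distinct and form an $r$-packing.
- (b) If $B'$ is a child of $B$, then $\mathrm{nbh}(B')\subset\mathrm{nbh}(B)$.

Write $\mathrm{gap}^k_j=\mathrm{gap}_j(s^k_j,a^k_j)$. The corrected return $\tilde G^k_h=G^k+\sum_{j>h}\mathrm{gap}^k_j$ lies in $[0,H^2]$. It is not observed, but it gives unbiased comparisons.

**Lemma 6.2 (Concentration).** With probability at least $1-p/2$, every completed block $I$, testing a candidate $a$ of a ball $B\in\mathcal B_h$, satisfies
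$$\Big|\frac1{|I|}\sum_{k\in I}\Big(2\sigma^k_h\tilde G^k_h-Q^\star_h(s^k_h,a)+Q^\star_h(s^k_h,a_B)\Big)\Big|\le\mathrm{rad}(B).$$

Put $\tau_h=2\epsilon\cdot115^{H-h}$, so that $\tau_h=2\epsilon+114\sum_{j>h}\tau_j$. The next lemma plays the role that optimism plays for ZoomRL.

**Lemma 6.3 (Radii bound gaps).** On the event of Lemma 6.2, every $B\in\mathcal B_h$ satisfies
$$\mathrm{gap}_h\le56\max\{L\,\mathrm{rad}(B),\tau_h\}+\tau_h\quad\text{on }\mathrm{nbh}(B).$$

### 6.1 Regret Analysis

Work on this event. Let $R_h=\sum_k\mathrm{rad}(B^k_h)$ and fix $r_0\in(0,1]$. We split the visits at step $h$ into three groups.

1. Visits in rejected blocks contribute at most $112\sum_k\mathrm{tail}^k_h=112\sum_{j>h}R_j$ to $R_h$, by the rejection rule.
2. Visits to balls of radius less than $\max\{r_0,\tau_h/L\}$ contribute at most $Kr_0+K\tau_h/L$.
3. For any other radius $r$, Lemmas 6.1 and 6.3 show that there are at most $M^\star(r)$ pairs of a ball and a candidate. Each pair has at most one block that is accepted or unfinished. That block contributes at most $n(r)r\le9H^4\imath/r$.

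Hence $R_h\le T_h+112\sum_{j>h}R_j$, where
$$T_h=Kr_0+\frac{K\tau_h}L+9H^4\imath\sum_{r=2^{-i}\in[r_0,1]}\frac{M^\star(r)}r .$$
Equivalently, $\sum_{j\ge h}R_j\le T_h+113\sum_{j>h}R_j$. Unrolling this and applying Lemma 6.3 again gives
$$\sum_{k,h}\mathrm{gap}^k_h\le56L\sum_h113^{h-1}T_h+57K\sum_h\tau_h .$$
We have $H^4113^H=O(115^H)$ and $\sum_h113^{h-1}\tau_h\le115^H\epsilon$. Optimizing $r_0$ therefore bounds the sum of gaps as in Theorem 5.3.

By (1) and Azuma's inequality, with probability at least $1-p/2$ the regret exceeds this sum by at most $H^2\sqrt{2K\imath}$. This term is absorbed, because $\Lambda(K)\ge\inf_{r_0}\{Kr_0+1/(2r_0)\}\ge\sqrt{2K}$. ∎

### 6.2 Lower Bound Analysis

We describe the hard instances as games in which the environment owes the agent a *debt* that depends on a secret $\theta$. Wrong answers reduce the debt, and the balance is paid at the end. The debt will become $\Phi_h$, so it may depend on the whole history. The losses will become gaps, so large losses must come from a short list of questions.

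**Definition 6.4 (Game).** A game consists of a finite set $\Theta$ and a finite rooted tree whose leaves have equal depth. Each node $\nu$ carries a debt $U_\nu:\Theta\to\mathbb R$. Each internal node also carries a *question* $x$, which consists of a finite menu $Y_x$ and a loss $\ell_x:Y_x\times\Theta\to[0,1]$ with $\min_y\ell_x(y,\theta)=0$ for every $\theta$. Different nodes may carry the same question. After an answer $y$, a child $\nu'$ is drawn from a law that does not depend on $\theta$, and
$$\mathbb E\,U_{\nu'}(\theta)=U_\nu(\theta)-\ell_x(y,\theta)\quad\text{for all }\theta.\tag{2}$$
For $\eta\in(0,1)$, the game is *$(\eta,N)$-hard*, with integer constant $c_0$, if the following hold.

- **(G1)** The root debt is identically 1, all $|U_\nu|\le c_0$, and the depth is at most $c_0\log(1/\eta)$.
- **(G2)** At each leaf, $U_\nu=Z_\nu-\beta_\nu$. Here $\beta_\nu\in[0,c_0]$ is a constant, and $Z_\nu:\Theta\to[0,c_0]$ has average at most $c_0/N$ over $\Theta$.
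- **(G3)** At each depth, the distinct questions fall into at most $c_0$ classes. Each class has a scale $\rho\in(0,1]$ that bounds its losses, and its menu sizes sum to at most $c_0(\eta\rho)^{-m}$.

**Lemma 6.5 (From games to MDPs).** Suppose there is an $(\eta,N)$-hard game with $N\ge4c_0$. Let $H\ge mc_0\log(1/\eta)+2$ and $K\le N/\eta^2$. Then every algorithm has expected regret at least $\eta K/(20c_0^2)$ on some MDP on $[0,1]^m\times[0,1]$ that has a fixed initial state and satisfies Assumption 3.1 with $L=1$ and $\|\Phi_h\|_\infty\le\eta$.

**Lemma 6.6 (Hard games).** For every sufficiently large power of two $q$, there are $(\eta,N)$-hard games, with $c_0$ depending only on $m$, for

- (a) $\eta=q^{-5/m}$ and $N=q^6$, if $m\ge2$;
- (b) $\eta=q^{-1/2}$ and $N=q^{2^t}$, if $m\ge14t+4$.

In both cases $N=\eta^{-D}$. Take the smallest $q$ with $\eta^{-(D+2)}\ge K$. Then $\eta$ is at most $K^{-1/(D+2)}$ and within a constant factor of it, and Lemma 6.5 gives Theorem 5.4.

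We build both games from three moves, each of which respects (2).

- *Choice.* If the debt is $U'+\max_y\phi_y$, with the maximum taken pointwise in $\theta$, ask the question with loss $\max_{y'}\phi_{y'}-\phi_y$. The new debt is $U'+\phi_y$. The question depends on the family $(\phi_y)$ and not on $U'$.
- *Lottery.* If the debt is $U'+\mathbb E_\omega\phi_\omega$, draw $\omega$ and make the debt $U'+\phi_\omega$. The draw is part of the transition that follows the preceding answer.
- *Banking.* Set a term aside. It remains in the debt and is never changed again.

The part of the debt that is not banked is called *active*. When it is zero, the game continues with trivial questions, which have one answer and no loss.

*Proof of Lemma 6.6(a).* Let $\mathbb F$ be the field with $q$ elements. The secret consists of five points $\theta_1,\dots,\theta_5\in\mathbb F^2$. A *claim* is a function $\mathbb 1[\theta_i=b]$. A *triple* is a product of claims about three different indices, and it has average $q^{-6}$.

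*Merging two claims.* Let $S$, $X=\mathbb 1[\theta_i=b]$ and $X'=\mathbb 1[\theta_{i'}=b']$ be claims about three different indices. For each of the $q+1$ lines $u$ through the origin, put $X_u=\mathbb 1[\theta_i\in b+u]$ and $X'_u=\mathbb 1[\theta_{i'}\in b'+u]$. A nonzero vector lies on exactly one such line, so
$$\sum_uX_u=1+qX,\qquad\sum_uX'_u=1+qX',\qquad\sum_uX_uX'_u=qXX'+\max_uX_uX'_u .$$
Sum the identity $X_u+X'_u=\max(X_u,X'_u)+X_uX'_u$ over $u$ and multiply by $S/q$. With $\gamma=1+1/q$ and $u$ uniform, we get
$$S\Big(X+X'+\frac2q\Big)=\gamma\,\mathbb E_u\max(SX_u,SX'_u)+\frac1q\max_uSX_uX'_u+SXX'.\tag{3}$$
We treat the three terms as follows.

- For the first, draw $u$ by lottery. Let the agent choose one of the two lines, and then a point on it. This leaves $\gamma SX''$, where $X''$ is a claim about index $i$ or $i'$.
- For the second, let the agent choose $u$, and then a pair of points, one on each line. This leaves $1/q$ times a triple, which we bank.
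- The third is a triple, which we bank.

A *merge* thus turns the left side of (3) into the active term $\gamma SX''$, and banks triples of total weight $\gamma$.

*Rounds.* Set
$$\alpha=\frac{q^2}{2(q+1)(2q+1)},\qquad\lambda=2\alpha\gamma^2=\frac{q+1}{2q+1}\le\frac35 ,$$
and note that $4\alpha+(4\alpha+2\alpha\gamma)/q=1$.

The game opens with the choice $1=\max_b\mathbb 1[\theta_1=b]$. Round $j=0,1,\dots$ then starts with active debt $\lambda^jS$, where $S$ is a claim or zero. If $S$ is a claim, the round runs as follows, with the factor $\lambda^j$ omitted.

1. For each of the four indices $i$ not used by $S$, apply the choice $\alpha S=\max_b\alpha S\,\mathbb 1[\theta_i=b]$. The active debt becomes
$$\alpha S(X^1+X^2+X^3+X^4)+\frac{4\alpha+2\alpha\gamma}q\,S .$$
2. Merge $X^1$ with $X^2$, and $X^3$ with $X^4$, each with coefficient $\alpha$. Merge the two outputs with coefficient $\alpha\gamma$. These merges use up the last term exactly and leave $\frac\lambda2SX$ for some claim $X$.
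3. Apply the choice $SX=\max(0,S+X-1)$. If the second option is taken, bank $-\lambda/2$, and replace $\frac\lambda2(S+X)$ by $\lambda S$ or $\lambda X$ in a fair lottery.

Each round has 17 questions. We stop after $J=\lceil12\log q\rceil$ rounds, so that $\lambda^J\le q^{-6}$.

*Verification.* Round $j$ banks triples of total weight $\lambda^j(2\alpha+\alpha\gamma)\gamma\le\lambda^j$ and a constant in $[-\lambda^j,0]$. During a round, the active debt is a bounded number of bounded terms. This gives (G1). It also gives (G2), with $Z_\nu$ equal to the banked triples plus the final active debt.

At a given depth the coefficients are fixed, and the questions are counted as follows.

| Choice | Determined by | Questions | Menu size | Loss at most |
|---|---|---|---|---|
| Point, in stage 1 | $S$ | $O(q^2)$ | $q^2$ | 1 |
| One of two lines | $S$, two parallel lines | $O(q^5)$ | 2 | 1 |
| Point on a line | $S$, a line | $O(q^4)$ | $q$ | 1 |
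| Stage 3 | $S,X$ | $O(q^4)$ | 2 | 1 |
| Direction $u$ | $S,X,X'$ | $O(q^6)$ | $q+1$ | $1/q$ |
| Pair of points | $S$, two parallel lines | $O(q^5)$ | $q^2$ | $1/q$ |

The first four rows and the trivial question have total menu size $O(q^5)=O(\eta^{-m})$. The last two rows have total menu size $O(q^7)$, and $(\eta/q)^{-m}=q^{5+m}\ge q^7$. This proves (G3). ∎

## 7 Conclusion

An error in $Q^\star$ that depends only on the state does not change the regret exponent at a fixed horizon, and it does not prevent zooming. On the cubes of Corollary 5.5, however, it changes the horizon dependence from polynomial to $e^{\Theta(H)}$.

Our bounds do not match in the base of the exponential. We also leave open the necessity of this factor for $m\le5$, and upper bounds for joint metrics that are not products. Finally, we do not know whether regret $\mathrm{poly}(H)K^{1-\kappa}$ is attainable for some $\kappa>0$ in every fixed dimension. Theorem 5.4 shows that such a $\kappa$ would have to be exponentially small in $d$.

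## A Outline

Appendix B completes the upper bounds. Appendix C proves Lemma 6.5, and Appendix D proves Lemma 6.6(b). Appendix E states the standard facts that we use.

## B Omitted proofs for the upper bounds

### B.1 Proof of Lemma 6.1

(a) When a ball of radius $r<1$ is created, the smallest existing ball containing its center has radius $2r$. The center is therefore at distance more than $r$ from all earlier centers of balls of radius $r$. Within one ball, the candidates form an $r$-packing by construction.

(b) Let $r=\mathrm{rad}(B)$. The center of $B'$ is within $r$ of $s_B$, and its candidates are within $r$ of $\mathcal C(B)$. Since $2\,\mathrm{rad}(B')=r$, the triangle inequality gives the inclusion. ∎

### B.2 Proof of Lemma 6.2

Fix $h$ and an episode $k_0$, and consider the block, if any, that begins at step $h$ of episode $k_0$. Let $\mathcal F_k$ contain everything observed before $\sigma^k_h$ is drawn. The block's ball $B$, radius $r$ and candidate $a$ are $\mathcal F_{k_0}$-measurable. Whether episode $k\ge k_0$ belongs to the block is $\mathcal F_k$-measurable.

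For an episode in the block, (1) gives
$$\mathbb E[\tilde G^k_h\mid\mathcal F_k,\sigma^k_h]=\sum_{j<h}r_j(s^k_j,a^k_j)+Q^\star_h(s^k_h,a^k_h).$$
Since the sign is fair,
$$\mathbb E[2\sigma^k_h\tilde G^k_h\mid\mathcal F_k]=Q^\star_h(s^k_h,a)-Q^\star_h(s^k_h,a_B).$$
The summands in the lemma are thus martingale differences with conditional range at most $4H^2$, and at most $n(r)$ of them are selected. Apply Lemma E.1 conditionally on $\mathcal F_{k_0}$. The absolute value of their sum exceeds $n(r)r$ with probability at most $2\exp(-n(r)r^2/(8H^4))\le2e^{-\imath}$. A union bound over the $HK$ pairs $(h,k_0)$ finishes the proof. ∎

### B.3 Proof of Lemma 6.3

We use backward induction on $h$, so assume the lemma at all later steps, for all episodes. Write $f=f_h$ and $g(s,a)=\max_{a'}f(s,a')-f(s,a)$. Then $\mathrm{gap}_h\le g+2\epsilon\le g+\tau_h$.

Call a ball of $\mathcal B_h$ *regular* if it is the root or its parent has radius at least $\tau_h/L$. The parent of a regular ball is regular. We show, by induction from the root, that every regular ball $B$ of radius $r$ has two properties.

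- (i) For $s$ within $2r$ of $s_B$, every maximizer of $f(s,\cdot)$ is within $r$ of $\mathcal C(B)$.
- (ii) $g\le56Lr$ on $\mathrm{nbh}(B)$.

Both hold at the root because the diameters are at most 1. Let $B'$ be a regular child of $B$, and let $r=\mathrm{rad}(B)\ge\tau_h/L$.

*The scores of $B$ are accurate.* Consider the accepted block of a candidate $a$. By the acceptance rule and the lemma at later steps, replacing $G$ by $\tilde G_h$ changes the score by at most
$$2\Big(56L\cdot\frac r{112}+57\sum_{j>h}\tau_j\Big)=Lr+114\sum_{j>h}\tau_j .$$
Lemma 6.2 contributes a further error of $r\le Lr$. The function $\Phi_h$ cancels in $Q^\star_h(s^k_h,a)-Q^\star_h(s^k_h,a_B)$, so this difference is within $2Lr+2\epsilon$ of $f(s_B,a)-f(s_B,a_B)$. In total,
$$\big|\mathrm{score}(a)-f(s_B,a)+f(s_B,a_B)\big|\le4Lr+\tau_h\le5Lr.\tag{4}$$

*Property (i) for $B'$.* Let $s$ be within $r$ of $s_{B'}$, and hence within $2r$ of $s_B$. Let $a^\star$ maximize $f(s,\cdot)$. By (i) for $B$, some $a\in\mathcal C(B)$ is within $r$ of $a^\star$. For every candidate $a'$,
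$$f(s_B,a)\ge f(s,a^\star)-2Lr\ge f(s,a')-2Lr\ge f(s_B,a')-4Lr .$$
By (4), $a$ belongs to the set $W$ of Algorithm 1. So $a^\star$ belongs to the set that is packed to form $\mathcal C(B')$. By maximality of the packing, $a^\star$ is within $r/2$ of $\mathcal C(B')$.

*Property (ii) for $B'$.* Let $(s,b)\in\mathrm{nbh}(B')$, with $a^\star$ and $a$ as above. The action $b$ is within $2r$ of some $a'\in W$. By (4), $f(s_B,a')\ge f(s_B,a)-24Lr$. Therefore
$$f(s,b)\ge f(s_B,a')-2Lr\ge f(s,a^\star)-28Lr ,$$
and $28Lr=56L\,\mathrm{rad}(B')$.

This proves the lemma for regular balls. If a ball is not regular, its largest ancestor of radius less than $\tau_h/L$ is regular. Property (ii) for that ancestor and Lemma 6.1(b) give $g\le56\tau_h$ on the neighborhood of the ball. ∎

## C Proof of Lemma 6.5

### C.1 Shortening the menus

For a class of scale $\rho$, put $b=\lceil c_0/(\eta\rho)\rceil$. By (G3), its menu sizes sum to at most $b^m$. Label the items of each menu by distinct strings in $\{1,\dots,b\}^m$, and ask for the answer one digit at a time.

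Formally, for a prefix $\omega$ of a label, let $\ell_x(\omega,\theta)$ be the least loss among items whose labels begin with $\omega$. The new question $(x,\omega)$ offers the digits $y$ for which $\omega y$ is again a prefix, with loss $\ell_x(\omega y,\theta)-\ell_x(\omega,\theta)$. This loss lies in $[0,\rho]$ and has minimum zero for each $\theta$. Give the intermediate node the debt $U_\nu-\ell_x(\omega,\cdot)$, and make the original transition after the last digit.

Equation (2) still holds, the depth is multiplied by $m$, and $|U|\le c_0+1$. At each depth, a class now has at most $b^m$ questions, each with at most $b$ answers. Finally, pad the tree with trivial questions so that its leaves have depth $H-2$.

### C.2 Embedding

Nodes at depth $h-1$ will be states at step $h$. For $h\le H-2$, assign to the classes subcubes of $[0,1]^m$ of side $1/c_0$ with disjoint interiors. Cut the subcube of each class into $b^m$ equal cells, and give each question $x$ its own cell. Let $\zeta_x:[0,1]^m\to[0,1]$ be a $4c_0b$-Lipschitz function that vanishes outside the interior of this cell and equals 1 on the concentric cube of half the side. Place the nodes carrying $x$ at distinct points where $\zeta_x=1$. Place the leaves at arbitrary distinct points.

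Place the answers to $x$ at equally spaced points of $[0,1]$, including both endpoints. If there is only one answer, every action gives it. Otherwise, an action between two neighboring points gives one of the two answers at random, with the weights of linear interpolation. The expected loss $\ell_x(a,\theta)$ is $\rho b$-Lipschitz in $a$.

Put $w=\eta/(10c_0^2)$, $g_{H-1}=0$, and for $h\le H-2$,
$$g_h(s,a)=w\sum_x\zeta_x(s)\,\ell_x(a,\theta).$$
Since $\rho b\le2c_0/\eta$, each summand, including the factor $w$, has Lipschitz constant at most $w\rho b(4c_0+1)\le1$. At each $s$ at most one summand is nonzero, so $g_h$ is their maximum. Hence $g_h$ is 1-Lipschitz, and $\min_ag_h(s,a)=0$ for every $s$.

Set $U_s=0$ at states that are not nodes. The MDP $\mathcal M_\theta$ starts at the root and is defined as follows.

- At steps $h\le H-2$, a node gives reward $1/2$ and moves as in the game. Any other state gives reward $1/2-g_h(s,a)$ and moves to a fixed state that is not a node.
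- At step $H-1$ the reward is $1/2$. The next state is $(1,\dots,1)$ with probability $1/2+wU_s(\theta)$, and the origin otherwise.
- At step $H$ the reward is the first coordinate of the state.

We have $w|U|\le\eta/5$, so the last transition probability lies in $[1/4,3/4]$. Backward induction with (2) gives, for $h\le H-1$,
$$Q^\star_h(s,a)=\frac{H-h+1}2-g_h(s,a)+wU_s(\theta).$$
The function $Q^\star_H$ is 1-Lipschitz. Thus Assumption 3.1 holds with $L=1$, $\Phi_H=0$ and $\Phi_h(s)=wU_s(\theta)$ for $h<H$.

### C.3 Information bound

Let $\nu_k$ be the leaf reached in episode $k$, and let $\bar Z(\theta)=\frac1K\sum_kZ_{\nu_k}(\theta)\in[0,c_0]$. The optimal value is $H/2+w$, and the expected return in episode $k$ is $H/2+w\,\mathbb E_\theta U_{\nu_k}(\theta)$. By (G2),
$$\mathbb E_\theta[\mathrm{Regret}(K)]\ge wK\big(1-\mathbb E_\theta\bar Z(\theta)\big).\tag{5}$$

Before step $H$ only nodes are reached, so the observations depend on $\theta$ only through the last transition. Let $P_\theta$ be the law of the interaction with $\mathcal M_\theta$. Let $P_0$ be its law when the last transition has probability $1/2-w\beta_\nu$ instead. The law $P_0$ does not depend on $\theta$, so by (G2) the average of $\mathbb E_0\bar Z(\theta)$ over $\theta$ is at most $c_0/N$.

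The chain rule and Lemma E.2 give
$$\mathrm{KL}(P_0\|P_\theta)\le6w^2\sum_k\mathbb E_0Z_{\nu_k}(\theta)^2\le6c_0w^2K\,\mathbb E_0\bar Z(\theta).$$
By Pinsker's and Jensen's inequalities,
$$\frac1{|\Theta|}\sum_\theta\mathbb E_\theta\bar Z(\theta)\le\frac{c_0}N+c_0\sqrt{\frac{3c_0^2w^2K}N}\le\frac14+\frac{\sqrt3}{10}<\frac12 .$$
By (5), some $\theta$ has expected regret at least $wK/2$. ∎

## D Proof of Lemma 6.6(b)

The game of part (a) has losses at two scales. We now use $t+1$ scales, with a larger field at each finer scale. Constants may depend on $t$, which is bounded in terms of $m$.

### D.1 Secrets and tickets

Let $n=2^t$ and $\lambda=1-\frac1{2n}$. Take fields $\mathbb F_0\subset\dots\subset\mathbb F_t$, where $\mathbb F_l$ has $q_l=q^{2^l}$ elements, and put $\rho_l=\sqrt{q/q_l}$. Let $\Theta$ be the set of multilinear polynomials in $t$ variables over $\mathbb F_0$. Evaluation on $\{0,1\}^t$ is a bijection from $\Theta$ to $\mathbb F_0^n$, so $|\Theta|=q_t=N$.

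Let $\mathcal P_l$ be the set of univariate polynomials over $\mathbb F_l$ of degree at most $2t$. Fix distinct $u_0,u_1,u_2\in\mathbb F_0$. For $R\in\mathcal P_l$ and $E\subset\mathbb F_l$, write
$$\chi_E(R)=\Pr_{u\in E}\big[(1-u)R(u_0)+uR(u_1)=0\big],$$
where $u$ is uniform. Define functions on $\mathcal P_l$ by $\varphi_0=1$ and by the equations
$$\mathbb 1[R=0]=\Pr_{u\in\mathbb F_l}[R(u)=0]+\frac{2t}{q_l}\big(\varphi_1(R)-1\big),\tag{6}$$
$$\mathbb 1[R(u_2)=0]\,\big(2\chi_{\{0,1\}}-\chi_{\mathbb F_l}\big)(R)=\Big(1+\frac1{q_l}\Big)\varphi_2(R)-\frac1{q_l},\tag{7}$$
$$\mathbb 1[R(u_2)=0]\,\big(\chi_{\mathbb F_{l-1}}-\chi_{\mathbb F_l}\big)(R)=\frac{2\varphi_3(R)-1}{q_{l-1}}\qquad(l\ge1).\tag{8}$$

All of them take values in $[0,1]$. For $\varphi_1$, this holds because a nonzero $R$ has at most $2t$ roots. For $\varphi_2$ and $\varphi_3$, either $R(u_0)=R(u_1)=0$ and every $\chi_E$ equals 1, or $0\le\chi_E\le1/|E|$ for every $E$.

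A *ticket of level $l$* is a function
$$T(\theta)=\varphi_i(\theta\circ\Gamma-P),$$
where $P\in\mathcal P_l$ and the curve $\Gamma$ is a $t$-tuple of polynomials over $\mathbb F_l$ of degree at most 2. Note that $\theta\circ\Gamma\in\mathcal P_l$. There are at most $4q_l^{5t+1}$ descriptions $(i,\Gamma,P)$. A *mixture* is a convex combination of tickets of one level.

### D.2 A decomposition

Fix a level $l$, a polynomial $b\in\Theta$, and $S=\mathbb 1[\theta(z_*)=v]$ with $z_*\in\mathbb F_l^t$ and $v\in\mathbb F_l$. For a product set $E$, let $\kappa_E(\theta)=\Pr_{z\in E}[\theta(z)=b(z)]$.

**Lemma D.1.** There are mixtures $\bar T_k$ of levels $k=l,\dots,t$ such that, as functions of $\theta$,
$$S\kappa_{\{0,1\}^t}=\frac1nS\kappa_{\mathbb F_t^t}+\Big(1-\frac1n\Big)\Big[\Big(1+\frac1{q_l}\Big)\bar T_l-\frac1{q_l}\Big]+\sum_{k>l}\frac{t\,(2\bar T_k-1)}{n\,q_{k-1}} .$$

*Proof.* Fix all coordinates of $z$ except the $i$th, with values in $\mathbb F_k$ for some $k\ge l$. Let $z^0$ and $z^1$ be the points whose $i$th coordinate is 0 and 1. By quadratic interpolation over $\mathbb F_k$, choose $\Gamma$ taking the values $z^0,z^1,z_*$ at $u_0,u_1,u_2$, and $P$ taking the values $b(z^0),b(z^1),v$ there. Neither depends on $\theta$.

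With $R=\theta\circ\Gamma-P$ we have $S=\mathbb 1[R(u_2)=0]$. By multilinearity, $\chi_E(R)$ is the probability that $\theta(z)=b(z)$ when the $i$th coordinate is uniform in $E$.

Let $E_i=\mathbb F_l^i\times\{0,1\}^{t-i}$. Then
$$\kappa_{E_0}-\frac1n\kappa_{E_t}=\sum_{i=1}^t2^{-i}\big(2\kappa_{E_{i-1}}-\kappa_{E_i}\big).$$
Multiply by $S$, condition the $i$th term on the other coordinates, and apply (7). Since $\sum_i2^{-i}=1-1/n$, this gives the term in brackets.

Next, for each $k>l$, pass from $\mathbb F_{k-1}^t$ to $\mathbb F_k^t$ one coordinate at a time. By (8),
$$S\big(\kappa_{\mathbb F_{k-1}^t}-\kappa_{\mathbb F_k^t}\big)=\frac{t\,(2\bar T_k-1)}{q_{k-1}}$$
for a mixture $\bar T_k$. Summing over $k$ and dividing by $n$ completes the identity. ∎

### D.3 The game

Round $j$ starts with active debt zero or $\lambda^j\rho_lT$, where $T=\varphi_i(\theta\circ\Gamma-P)$ is a ticket of level $l$. Initially $j=l=0$ and $T=1$. A round with a ticket runs as follows, with the factor $\lambda^j\rho_l$ omitted.

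1. Apply the choice
$$T=\max_{R\in\mathcal P_l}\varphi_i(R-P)\,\mathbb 1[\theta\circ\Gamma=R].$$
By lottery, keep $\mathbb 1[\theta\circ\Gamma=R]$ with probability $\varphi_i(R-P)$. Otherwise set the active debt to zero.

2. Apply (6) to $\theta\circ\Gamma-R$, and draw $u\in\mathbb F_l$ by lottery. The active debt becomes $S+\frac{2t}{q_l}(T'-1)$, where $S=\mathbb 1[\theta(\Gamma(u))=R(u)]$ and $T'$ is a ticket of level $l$.

3. For each $e\in\{0,1\}^t$ in turn, apply the choice $\frac1nS=\max_{y\in\mathbb F_0}\frac1nS\,\mathbb 1[\theta(e)=y]$. The answers determine some $b\in\Theta$, and $S$ has been replaced by $S\kappa_{\{0,1\}^t}$.

4. By Lemma D.1, after absorbing $T'$ into the mixture of level $l$, the active debt equals
$$\frac1nS\kappa_{\mathbb F_t^t}-\beta+\sum_{k\ge l}\alpha_k\bar T_k .$$
Here $\beta$ is a constant, which lies in $[0,1]$ for large $q$, and
$$\alpha_l=\Big(1-\frac1n\Big)\Big(1+\frac1{q_l}\Big)+\frac{2t}{q_l},\qquad\alpha_k=\frac{2t}{nq_{k-1}}\quad(k>l).$$
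Bank the first two terms. By lottery, select level $k$ with probability $p_k=\alpha_k\rho_l/(\lambda\rho_k)$ and draw a ticket from $\bar T_k$. It enters the next round with the full coefficient $\lambda^{j+1}\rho_k$. With the remaining probability, set the active debt to zero.

The last lottery preserves the expected debt by the definition of $p_k$. Its probabilities are valid: since $\rho_l/\rho_k=q_{k-1}/\sqrt{q_l}$ for $k>l$,
$$\lambda\sum_kp_k\le1-\frac1n+\frac{2t+1}q+\frac{2t^2}{n\sqrt q}\le\lambda$$
for large $q$.

Each round has $n+1$ questions. We stop after $J=\lceil2n\log N\rceil$ rounds, so that $\lambda^J\le1/N$.

### D.4 Verification

(G1) The depth is $(n+1)J=O(\log q)$. The active debt is bounded, and so is the banked debt, because $\sum_j\lambda^j\le2n$.

(G2) Let $Z_\nu$ be the sum of the banked terms $\lambda^j\rho_lS\kappa_{\mathbb F_t^t}/n$ and the final active debt. Then $0\le Z_\nu\le3$. The rest of the debt is a constant in $[-2n,0]$. For $\theta\ne b$, Lemma E.3 gives $\kappa_{\mathbb F_t^t}(\theta)\le t/q_t=t/N$. Hence $\kappa_{\mathbb F_t^t}$ has average at most $(t+1)/N$, and $Z_\nu$ has average at most $(2t+3)/N$.

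(G3) Group the questions by level, and put the trivial question in level 0. The depth and the level determine the coefficient $\lambda^j\rho_l$, and losses at level $l$ are at most $\rho_l$. In stage 1 there are at most $4q_l^{5t+1}$ questions, with menus of size $q_l^{2t+1}$. At each depth in stage 3 there are at most $q_l^{t+1}$ questions, with menus of size $q$. The total menu size is therefore $O(q_l^{7t+2})$. Since $m\ge14t+4$, we have $(\eta\rho_l)^{-m}=q_l^{m/2}\ge q_l^{7t+2}$, as required. ∎

## E Technical Lemmas

**Lemma E.1 (Azuma–Hoeffding with predictable selection).** Let $\xi_k$ be martingale differences, each lying conditionally in an interval of length $b$. Let $I_k\in\{0,1\}$ be predictable, with $\sum_kI_k\le n$. Then $\Pr[|\sum_kI_k\xi_k|\ge x]\le2\exp(-2x^2/(nb^2))$ for all $x>0$.

**Lemma E.2 (Divergence bounds).** For Bernoulli laws, $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. For a random variable $Z\in[0,b]$, Pinsker's inequality gives $\mathbb E_{P'}Z\le\mathbb E_PZ+b\sqrt{\mathrm{KL}(P\|P')/2}$.

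**Lemma E.3 (Schwartz–Zippel).** A nonzero polynomial of total degree at most $t$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $t/|\mathbb F|$.
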